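# Short Proofs of the Guarantees of Policy Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Orseau, Lelis, Lattimore and Weber (2018) bound the search time of two policy-guided algorithms, LevinTS and LubyTS. We reprove both guarantees by one method: bound a single random variable on every outcome, then take its expectation. The original analysis of LubyTS rests on seven auxiliary lemmas. We show that a count of multiples and the first two moments of a geometric distribution suffice, and that they improve the additive constant from 6.1 to 5. For LevinTS, Knuth's estimator of the size of a tree replaces both the sum over leaves and the Kraft inequality. State cuts are covered, and no result of the original paper is assumed.

## 1 Introduction

A policy that guides a tree search can also certify its speed: when the policy gives high probability to the solutions, the search provably ends early. Orseau et al. (2018) established this in two forms. LevinTS, a best-first algorithm in the spirit of Levin (1973), finds a solution within a number of steps equal to the least ratio of depth to probability of any solution (their Theorem 3). LubyTS, a sampling algorithm in the spirit of Luby et al. (1993), needs at most

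$$t+\frac tq\Big(\log_2\frac tq+6.1\Big)$$

steps in expectation, where $q$ is the total probability of the solutions of depth at most $t$ (their Theorems 5 and 6).

The first guarantee has since been extended to general losses (Orseau and Lelis, 2021), given a condensed proof (Orseau et al., 2023), and tightened (Orseau et al., 2024). The second accounts for most of the mathematics of the original paper, and we know of no other proof of it with these constants. The closest short argument is due to Ashur and Har-Peled (2025). It treats the original schedule of Luby et al., up to an unspecified constant factor.

In this paper we give short, complete proofs of both guarantees. For LevinTS, we observe that the estimator of Knuth (1975) can never exceed the claimed bound, so neither can its mean. For LubyTS, we follow Ashur and Har-Peled in bounding the running time through one geometric variable. Two displayed lines then give a bound stronger than the original.

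## 2 Notation and background

A *node* is a finite sequence of actions from a finite set, and the root is the empty sequence. We write $nw$ for the node $n$ followed by the actions $w$. The children of $n$ are the nodes $na$, where $a$ is a single action. Let $d(n)$ be the number of actions in $n$, and let $d_0(n):=d(n)+1$ be the number of nodes on the path from the root to $n$. Appendix A covers the convention that counts actions instead.

The environment is deterministic, and $T(n)$ is the state reached by the actions of $n$. Thus $T(n)=T(n')$ implies $T(nw)=T(n'w)$. A node is a *goal node* if its state is a goal state. Since interaction ends at the first goal, the *target set* $\mathcal N^g$ consists of the goal nodes with no goal node strictly above them. The search time $N(\mathrm{TS},\mathcal N^g)$ of an algorithm TS is its number of node visits, up to and including the first visit to a target.

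A *policy* gives a distribution $\pi(\cdot\mid n)$ over actions at each node $n$. We write $\pi(w\mid n)$ for the probability of taking the actions $w$ from $n$, and $\pi(n)$ for the probability that a path sampled from the root passes through $n$. The policy is *Markovian* if $\pi(\cdot\mid n)$ depends only on $T(n)$. Ratios with denominator zero are read as $+\infty$.

The only outside fact we use is that the index $K$ of the first success in independent trials of success probability $q>0$ satisfies

$$\mathbb E[K]=\frac1q,\qquad \mathbb E[K^2]=\frac{2-q}{q^2}.$$

## 3 Levin tree search: counting along one random path

Let $\mathrm{cost}(n):=d_0(n)/\pi(n)$. We first show that few nodes can be cheap.

**Lemma 1.** Let $0\le c<\infty$. If every node of a finite set $V$ has cost at most $c$, then $|V|\le c$.

*Proof.* Sample a path $P$ from $\pi$, down to the greatest depth occurring in $V$, and let

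$$X:=\sum_{n\in V\cap P}\frac1{\pi(n)}.$$

Each $n\in V$ lies on $P$ with probability $\pi(n)>0$, so $\mathbb E[X]=|V|$. If the sum is not empty, let $n$ be its deepest node. There are at most $d_0(n)$ terms, each at most $1/\pi(n)$. Hence $X\le c$ on every outcome. ∎

LevinTS keeps a *fringe*, which initially holds the root. At each step it removes and visits a fringe node $n$ of least cost, with ties broken arbitrarily.

- If $n$ is a goal node, the search stops.
- Otherwise, if $\pi$ is Markovian and some previously expanded node $n'$ has $T(n')=T(n)$ and $\pi(n')\ge\pi(n)$, then $n$ is discarded. This is a *state cut*.
- Otherwise $n$ is *expanded*: its children enter the fringe.

A child costs at least as much as its parent, so nodes are visited in non-decreasing order of cost. Cut nodes count towards the search time, which only strengthens the next statement.

**Theorem 2** (Orseau et al., 2018, Theorem 3). For every policy $\pi$,

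$$N(\mathrm{LevinTS},\mathcal N^g)\le\min_{n\in\mathcal N^g}\frac{d_0(n)}{\pi(n)}.$$

*Proof.* Fix a target $n^*$ of finite cost $c$; if there is none, there is nothing to prove. We claim that until a goal node is visited, the fringe holds a node of cost at most $c$. Given the claim, the search cannot run out of nodes, and it visits only nodes of cost at most $c$. No node is visited twice, so by Lemma 1 it reaches a target within $c$ steps.

Without cuts the claim is immediate, since the fringe holds $n^*$ or one of its ancestors. In general, consider the pairs $(n,w)$ such that $n$ has entered the fringe at some time so far and $nw$ is a goal node of cost at most $c$. The root with $w=n^*$ is one such pair. Choose a pair with $w$ shortest. Since $\mathrm{cost}(n)\le c$, it suffices to show that $n$ is still in the fringe.

Suppose instead that $n$ has been visited. It is then not a goal node, so $w=aw'$ for some action $a$. Let $n':=n$ if $n$ was expanded, and otherwise let $n'$ be the expanded node that caused the cut. In both cases $T(n')=T(n)$, $\pi(w\mid n')=\pi(w\mid n)$, $\pi(n')\ge\pi(n)$ and, by the order of the visits, $\mathrm{cost}(n')\le\mathrm{cost}(n)$. So $n'w$ is a goal node, and

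$$\mathrm{cost}(n'w)=\frac{\mathrm{cost}(n')+|w|/\pi(n')}{\pi(w\mid n')}\le\frac{\mathrm{cost}(n)+|w|/\pi(n)}{\pi(w\mid n)}=\mathrm{cost}(nw)\le c.$$

Since $n'a$ has entered the fringe, the pair $(n'a,w')$ contradicts the choice of $w$. ∎

## 4 Luby tree search: waiting for one good run

**Restarting a program.** Consider a randomized program whose halting time, possibly infinite, has cumulative distribution function $q(\cdot)$. Let $f(k)$ be the largest power of 2 dividing $k$. This is the sequence A6519:

$$1,\ 2,\ 1,\ 4,\ 1,\ 2,\ 1,\ 8,\ \dots$$

The restarting strategy performs independent runs $k=1,2,\dots$, allows run $k$ at most $f(k)$ steps, and ends as soon as a run halts. Let $R$ be its total running time. The next result strengthens Theorem 5 of Orseau et al. (2018).

**Theorem 3.** For every integer $t\ge1$ with $q:=q(t)>0$,

$$\mathbb E[R]\le\frac tq\Big(\log_2\frac tq+5\Big).$$

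*Proof.* Since $2^v=1+\sum_{j=1}^v2^{j-1}$, the budget $f(k)$ equals 1, plus $2^{j-1}$ for each $j\ge1$ such that $2^j$ divides $k$. Counting the multiples of each $2^j$ gives, for all $m\ge1$,

$$\sum_{k=1}^m f(k)=m+\sum_{j=1}^{\lfloor\log_2m\rfloor}2^{j-1}\Big\lfloor\frac m{2^j}\Big\rfloor\le m+\frac m2\log_2m=\frac m2\log_2(4m).\tag{1}$$

Let $\tau$ be the power of 2 with $t\le\tau<2t$. Draw in advance the times $H_1,H_2,\dots$ at which the runs would halt if never interrupted. Let $K$ be the least $k\ge1$ with $H_{\tau k}\le t$, so that $K$ is geometric with success probability $q$.

Run $\tau K$ has budget $f(\tau K)\ge\tau\ge t$, so the strategy ends with that run at the latest. Apply (1) with $m=\tau K\le2tK$, and then use $\log_2x\le x$:

$$R\le tK\log_2(8tK)=tK\Big(\log_2\frac tq+3+\log_2(qK)\Big)\le tK\Big(\log_2\frac tq+3+qK\Big).\tag{2}$$

Taking expectations, with $\mathbb E[K]=1/q$ and $\mathbb E[qK^2]\le2/q$, gives the result. ∎

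**LubyTS.** The algorithm $\mathrm{LubyTS}(\infty,1)$ applies this strategy to the program that walks down a path sampled from $\pi$, visits one node per step, and halts at the first goal node.

**Theorem 4.** For every policy $\pi$,

$$\mathbb E\big[N(\mathrm{LubyTS}(\infty,1),\mathcal N^g)\big]\le\min_{t\ge1}\ \frac t{\pi_t^+}\Big(\log_2\frac t{\pi_t^+}+5\Big),\qquad \pi_t^+:=\sum_{n\in\mathcal N^g,\ d_0(n)\le t}\pi(n).$$

*Proof.* The program halts within $t$ steps exactly when its path contains a target $n$ with $d_0(n)\le t$. A path contains at most one target, so $q(t)=\pi_t^+$. Apply Theorem 3. ∎

This implies Theorem 6 of Orseau et al. (2018), which has 6.1 in place of 5 and an additional term $t$.

## 5 Strengths and limits of the two proofs

**Comparison for LubyTS.** The original proof sums over the runs, weighting each by the probability that it takes place. This leads to the series $\sum_k(1-q)^kf(k)$. The series is regrouped by powers of 2 and linearized, and the two resulting lacunary series are estimated separately, one of them by comparison with an integral. We instead sum the budgets before taking the expectation. The sum is then finite, and lines (1) and (2) replace all seven lemmas.

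Rounding $t$ to a power of 2 goes back to Luby et al. (1993) and is also used by Orseau et al. (2018). The identity in (1) is known: it is equivalent to the generating function recorded by Stephan (2003).

Ashur and Har-Peled (2025, Lemma 2.8) use the fact that the times spent on different run lengths agree within a factor of 2. They bound the number of lengths, and multiply it by the time spent on each. The two factors are dependent, and the expectation of their product is stated only in order of magnitude. Our proof needs no comparison between run lengths, and $\log_2x\le x$ handles the product explicitly. The leading constant comes out right because the factor $1/2$ in (1) cancels the factor 2 lost in rounding $t$.

**Comparison for LevinTS.** Here the gain is smaller, as the known proofs are already short. The shortest we know (Orseau et al., 2023, Theorem 1) treats the cheap nodes as a tree and covers it by the paths to its leaves. It then invokes a separate Kraft-type lemma to bound the total probability of the leaves. Lemma 1 needs no tree structure on $V$, no leaves and no such lemma.

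The variable $X$ is the estimator of Knuth (1975), and Orseau and Lelis (2021) already liken $1/\pi(n)$ to an importance weight. Our step is to bound $X$ on every outcome. In Theorem 2, the displayed cost comparison is the one used by Orseau et al. (2018), and the fringe invariant is modelled on that of Hart et al. (1968). Choosing $w$ shortest removes the induction over successive cuts and the preliminary theorem on the order in which states are expanded.

**By-products.** The same lines give several refinements.

- The proof of Lemma 1 bounds $X$ by the sum of $1/\pi(n')$ over all nodes $n'$ on the path to $n$. The lemma therefore holds with this smaller cost, which is the slenderness upper bound of Orseau et al. (2024, Eq. (6)).
- In (2) we may instead use $\ln x\le x-1$ to get $\log_2(qK)\le1+(qK/2-1)/\ln2$. Since $\mathbb E[K(qK/2-1)]=-1/2$, the constant 5 in Theorems 3 and 4 can be lowered to 4.
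- The first inequality of (2) gives the tail bound $\Pr[R>tk\log_2(8tk)]\le(1-q)^k$ for every integer $k\ge1$.

**Tightness.** Suppose the program always halts at time $t=2^r+1$. The first run with a sufficient budget is number $2^{r+1}$. Since (1) is an equality at powers of 2, the earlier runs take $2^r(r+3)-2^{r+1}$ steps in total. Hence, as $r\to\infty$,

$$R=2^r(r+1)+t=t\big(\log_2t+2-o(1)\big).$$

The coefficient of the logarithm in Theorem 3 is therefore optimal for this schedule, and the additive constant cannot be less than 2.

## 6 Conclusions and future work

Each guarantee of Orseau et al. (2018) follows from an inequality that holds on every outcome of a simple experiment: sampling one path for LevinTS, and waiting for one good run for LubyTS. The best additive constant in Theorem 3 lies between 2 and 4, and we have not determined it.

## Appendix A: Other conventions for depth and time

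The definition of $d_0$ in Orseau et al. (2018) can be read as counting either nodes or actions. We count nodes, which is the reading confirmed by Orseau et al. (2023). The proofs also cover the other reading.

**LevinTS.** Take the cost $d(n)/\pi(n)$. In Lemma 1 the root contributes at most 1 to $X$, and the remaining terms contribute at most $d(n)/\pi(n)$. The rest of the argument is unchanged and gives the bound $1+\min_{n\in\mathcal N^g}d(n)/\pi(n)$. The extra 1 is necessary, because a policy that leads to a target $n$ with probability 1 still visits $d(n)+1$ nodes.

**LubyTS.** If budgets, depths and time are all measured in actions, Theorem 4 and its proof hold with $d$ in place of $d_0$. This change can only increase $\pi_t^+$. One may also charge each run for its goal test at the root. That adds at most $\tau K\le2tK$ steps, hence at most $2t/q$ in expectation. With the constant 4 from Section 5, the resulting constant is 6, so the original bound with 6.1 holds under this accounting too.
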